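# Pareto Optimization with Random Costs Can Need Exponential Time to Adapt to a Budget Increase

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Pareto optimization algorithm POMC for maximizing a monotone submodular function on $n$ items under a linear cost constraint with a changing budget. Its known runtime guarantees are proportional to the largest population size. If the item costs are independent and uniform on $(0,1]$, every objective function fixed in advance has only $O(n^2)$ Pareto optimal solutions in expectation. We show that this does not make the population small. For a constant $\varepsilon>0$, we construct a monotone submodular function, given by a value oracle and independent of the costs, for which the following holds with probability $1-o(1)$. After a polynomially long warm-up with budget $1$, the population grows to size $2^{\Omega(n^\varepsilon)}$, and the best solution does not improve for $2^{\Omega(n^\varepsilon)}$ iterations, however the budget changes. During this time, the approximation ratio for every budget $b\in[2,n^\varepsilon]$ is at most $(1+o(1))\sqrt{2/b}$. A restart with the new budget finds an optimal solution within $n^2$ iterations.

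## 1 Introduction

The resources available for a selection task often change while the task is being solved. An algorithm can then start again, or it can continue from the solutions it already has. Pareto optimization is designed for the second option. It treats cost as an additional objective and stores solutions for many budgets at once.

Friedrich and Neumann [10] showed that this approach matches the greedy guarantee for monotone submodular functions under a cardinality constraint. Qian et al. [18] introduced POMC for general cost constraints. For submodular objectives it achieves the ratio $\phi=(1-1/e)/2\approx0.316$, which Liu and Qian [15] improved to $1/2$ for linear costs.

Roostapour, Neumann, Neumann and Friedrich [19] studied changing budgets. They showed that the ratio of an adaptive greedy algorithm can tend to zero. For POMC, they bounded the time to regain a $\phi$-approximation after an increase from $B$ to $B^*$ by $O(nP_{\max}(B^*-B)/\delta)$, with constant probability. Here $P_{\max}$ is the largest population size and, for linear costs, $\delta$ is the smallest item cost. POMC also did well in their experiments, some of which use random costs from $(0,1]$ and a warm-up with budget $1$.

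The factor $P_{\max}$ is polynomial when there are few cost values, as in the recent work of Wigney and Neumann [20]. In general it may be exponential, which motivated the algorithms EAMC [3] and FPOMC [4]. Horoba and Neumann [13] proved that an exponentially large Pareto front can make Global SEMO, the algorithm underlying POMC, exponentially slow at approximating that front. For a single-objective algorithm, Doerr, Doerr and Neumann [7] showed that re-optimization can be as slow as starting again.

Large Pareto fronts disappear when the costs are random. Extending work of Beier and Vöcking [2], Beier, Röglin and Vöcking [1] proved that an arbitrary fixed objective and a linear cost with independent uniform coefficients have $O(n^2)$ Pareto optimal solutions in expectation. In this model $1/\delta$ is also polynomial with high probability. It is therefore natural to hope that the bound of [19] is polynomial for random costs.

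In this paper, we show that it is not. We construct a monotone submodular function on which, with random costs, POMC needs $2^{n^{\Omega(1)}}$ iterations to regain a $\phi$-approximation when the budget rises from $1$ to $21$ after a polynomial warm-up. A restart solves the new problem exactly in $n^2$ iterations. Thus $P_{\max}$ cannot be replaced by any polynomial in $n$ and the size of the Pareto front. To our knowledge, this is the first superpolynomial lower bound on the population size of POMC for random costs.

The bound of [1] applies to any family of sets fixed before the costs are drawn. The family that POMC visits, however, depends on the costs. Of two solutions with equal value only the cheaper one survives, so selection can perform a comparison. Our function makes POMC execute a tree of such comparisons, which determines the order of exponentially many subset sums. The run ends in a subcube on which value and cost are ordered in the same way. The population then grows so quickly that the useful solutions are almost never selected again.

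The tree is built from the decision trees of Kane, Lovett and Moran [14] and Lueker's theorem on random subset sums [17]. Paths and jumps are standard devices in runtime analysis [9, 12]. Our result is asymptotic and its exponent is very small. The function values have $O(n)$ bits, but we do not claim that they can be computed in polynomial time.

Section 2 defines the problems. Section 3 describes the algorithm and the instance, and then analyzes static and changing budgets. Section 4 lists open questions.

## 2 Problem Formulation

Let $V$ be a set of $n$ items. A function $f:2^V\to\mathbb R_{\ge0}$ is monotone and submodular if, for all $X\subseteq Y$ and $v\notin Y$,
$$f(X\cup\{v\})-f(X)\ \ge\ f(Y\cup\{v\})-f(Y)\ \ge\ 0 .$$
For numbers $a_i$ and an index set $A$, we write $a(A)=\sum_{i\in A}a_i$. We also write $[m]=\{1,\dots,m\}$.

**Definition 1 (The Static Problem with Random Costs).** A monotone submodular function $f$ is fixed. The costs $c_v$, $v\in V$, are then drawn independently and uniformly from $(0,1]$. For a budget $b$, the goal is to attain $\mathrm{OPT}(b)=\max\{f(X):c(X)\le b\}$.

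A set $X$ is a $\gamma$-approximation for $b$ if $c(X)\le b$ and $f(X)\ge\gamma\,\mathrm{OPT}(b)$.

**Definition 2 (The Dynamic Problem with Random Costs).** The function and the costs are as in Definition 1 and do not change. Iteration $t$ has a budget $B_t\ge0$, which may depend on the costs and on earlier iterations. The goal is a good approximation for the current budget.

"With high probability" (w.h.p.) means with probability $1-o(1)$ over the costs and the random choices of the algorithm. We assume throughout that $n$ is sufficiently large.

## 3 Theoretical Analysis

### 3.1 Algorithm

A set $X$ *dominates* $Y$ if $f(X)\ge f(Y)$ and $c(X)\le c(Y)$. It does so *strictly* if one of the inequalities is strict. A set that is not strictly dominated by any set is *Pareto optimal*. We use the version of POMC from [19], which looks one unit beyond the budget and does not re-evaluate stored solutions.

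**Algorithm 1 (POMC).** Set $P_0=\{\emptyset\}$. In iteration $t=0,1,\dots$:

1. Select $X\in P_t$ uniformly at random.
2. Create $X'$ by flipping each bit of $X$ independently with probability $1/n$.
3. If $c(X')\le B_t+1$ and no member of $P_t$ strictly dominates $X'$, then *accept* $X'$: remove the members it dominates and add $X'$.
4. Call the resulting population $P_{t+1}$.

The members of a population have distinct values. Almost surely, distinct sets have distinct costs, so an accepted Pareto optimal set stays forever. A prescribed mutation of $j\ge1$ bits of a prescribed member has probability at least $1/(en^j|P_t|)$.

### 3.2 Sorting Random Subset Sums

We use two known results.

* **Kane, Lovett and Moran [14, Corollary 1.9].** For every $\mathcal H\subseteq\{-1,0,1\}^M$, there is a deterministic decision tree of depth $O(M\log M\log|\mathcal H|)$ that, on input $\xi\in\mathbb R^M$, determines the signs of $\langle h,\xi\rangle$ for all $h\in\mathcal H$. It queries only signs of $\langle h,\xi\rangle$ and $\langle h-h',\xi\rangle$ with $h,h'\in\mathcal H$.
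* **Lueker [17], in the form of [6, Theorem 1].** There is a constant $C_L$ with the following property. For $\zeta\in(0,1/3)$, take at least $C_L\log(1/\zeta)$ independent uniform samples from $[-1,1]$. With probability at least $1-\zeta$, every point of $[-1,1]$ is within $\zeta$ of a subset sum of the samples.

Let $\ell=m^3$. A *comparison tree* is a complete binary tree of depth $\ell$, whose nodes are binary strings, with the following labels.

* Every node $\tau$, including every leaf, carries two disjoint nonempty sets $A_{\tau0},A_{\tau1}\subseteq[M]$ of equal size.
* At a leaf, these two sets lie in $\{m+1,\dots,2m\}$ and have at least four elements each.
* Every leaf $\tau$ also carries a linear order $\prec_\tau$ on the subsets of $[m]$ that begins with $\emptyset$.

An input $\xi\in\mathbb R^M$ moves from an inner node $\tau$ to the child $\tau i$ for which $\xi(A_{\tau i})$ is smaller.

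**Lemma 3.** *There is an integer constant $C_0$ such that the following holds for $M=C_0m$ and large $m$. For every log-concave density on $\mathbb R$, with standard deviation $\sigma$, there is a comparison tree such that independent samples $\xi_1,\dots,\xi_M$ reach, with probability $1-O(1/m)$, a leaf $\tau$ that satisfies:*

* *(T1) For $A,A'\subseteq[m]$ of equal size, $A\prec_\tau A'$ if and only if $\xi(A)<\xi(A')$.*
* *(T2) $0<\xi(A_{\tau0})-\xi(A_{\tau1})\le\sigma2^{-m/2}$.*

*Proof.* By scaling we may assume $\sigma=1$. The density is then at most $1$ [16, Lemma 5.5]. The same bound holds for every nonempty signed sum of distinct samples.

Split $[M]$ into $[2m]$, a list $R$ of $2m$ further indices, and $r$ pairs $(a_i,b_i)$, where $r$ is a large even constant multiple of $m$. Let $R_j$ consist of the first $j$ indices of $R$, and let $\Delta_i=\xi_{a_i}-\xi_{b_i}$. For $A\subseteq[2m]$ and $I\subseteq[r]$, define the vector $h_{A,I}$ by
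$$\langle h_{A,I},\xi\rangle=\xi(A)-\xi(R_{|A|})-\Delta(I).$$
These vectors have coordinate sum zero, and no coordinate is $1$ in one of them and $-1$ in another. Hence every nonzero query of the tree of [14] compares two disjoint sets of equal size. That tree has depth $O(m^2\log m)$. We delete its zero queries and its equality branches, which have probability zero, and pad it to depth $\ell$ with arbitrary comparisons.

Each leaf orders the subsets $A$ of $[2m]$, first by size and then by the number of sets $I$ with $\langle h_{A,I},\xi\rangle>0$. Ties are broken arbitrarily. To show that this order is correct, we first show that the sums $\Delta(I)$ are dense.

The density of $\Delta_i$ is symmetric and log-concave, so it is nonincreasing on $[0,\infty)$. We have $\Pr[|\Delta_i|\le1/4]\le1/2$, and Chebyshev's inequality gives $\Pr[|\Delta_i|>3]<1/4$. The density is therefore at least $1/24$ on $[-1/4,1/4]$. So we may generate $\Delta_i$ by drawing it, with probability $1/48$, uniformly from this interval.

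Let $\zeta=32^{-m}$. If $r/m$ is large enough, Chernoff bounds show that the following hold with probability $1-e^{-\Omega(m)}$.

* The first half of the $\Delta_i$ contains $64m$ values in $[1/8,1/4]$ and $64m$ values in $[-1/4,-1/8]$.
* The second half contains $C_L\log(1/\zeta)$ uniform draws.

Subset sums of the first half come within $1/4$ of every point of $[-8m,8m]$. We apply Lueker's theorem to the second half. With probability $1-e^{-\Omega(m)}$, every point of $[-8m,8m]$ is then within $\zeta/4$ of some $\Delta(I)$.

With probability at least $1-2\zeta\cdot16^m$, the sums $\xi(A)$, $A\subseteq[2m]$, differ pairwise by more than $\zeta$. By Chebyshev's inequality, with probability $1-O(1/m)$ all these sets $A$ satisfy
$$|\xi(A)-\xi(R_{|A|})|\le\sum_{i\in[2m]\cup R}|\xi_i-\mathbb E\xi_i|\le8m .$$

Suppose that all these events hold, and let $|A|=|A'|=j$ and $\xi(A)<\xi(A')$. Some $\Delta(I)$ lies strictly between $\xi(A)-\xi(R_j)$ and $\xi(A')-\xi(R_j)$. Thus $A'$ has strictly more positive signs than $A$, and the leaf orders them correctly. Restricting the order to subsets of $[m]$ gives (T1).

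For (T2), list the $\lfloor m/2\rfloor$-subsets of $\{m+1,\dots,2m\}$ in the order of the leaf. There are at least $2^m/(m+1)$ of them. On the events above, their sums are increasing and lie in an interval of length $16m$. So at most $16m2^{m/2}$ of the gaps between consecutive sums exceed $2^{-m/2}$. By averaging, there is a fixed position at which the gap is positive and at most $2^{-m/2}$ with probability $1-O(1/m)$.

At every leaf, take the two consecutive sets at this position and delete their common elements. The earlier one gives $A_{\tau1}$ and the later one gives $A_{\tau0}$. If they have fewer than four elements, use arbitrary admissible sets instead. This loses probability only $O(m^62^{-m/2})$, by a union bound over pairs of distinct sets of size at most three. ∎

### 3.3 The Instance

For a constant $\varepsilon>0$ that we fix below, let
$$s=\lceil n^\varepsilon\rceil,\qquad K=s^2,\qquad m=s^6,\qquad \ell=m^3,\qquad M=C_0m,\qquad \rho=\lceil1/\varepsilon\rceil .$$

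**Switches.** Set aside a set $G$ of $K$ *prize items*. From the other items form $N$ groups $V_1,\dots,V_N$ of size $g=\lfloor(n-K)/N\rfloor$. Leftover items have no effect on $f$. Group $i$ has a *weight* $w_i$ and a *quota* $q_i$. It acts as a *switch*, which is *on* in $X$ if $|X\cap V_i|>q_i$. There are three kinds of switches.

* The *light* switches are $1,\dots,M$, of weight $2$, and one further switch $p$ of weight $1$.
* There are $(2\ell+1)m^2$ *heavy* switches of weight $W=2M+2$. A $1/m$ fraction of them is arranged in $2\ell+1$ disjoint ordered *blocks* of $m$ switches. There is one block for the root of the tree, and one for each pair of a depth in $[\ell]$ and a bit.
* There are $2k$ *ladder* switches of weight $1$, where $k$ is the total weight of the light and heavy switches.

Thus $N\le3k$. Let $\eta=1/(10k)$ and $L=10k^4$. Ladder switches have quota $(1-3\eta)L$, and every other switch $i$ has quota $w_iL$. Put
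$$q=\sum_iq_i,\qquad u=L/g,\qquad U=2(3k+1)(q+1)+K .$$
The number $U$ is bounded by a polynomial in $m$ that does not depend on $\varepsilon$. We fix $\varepsilon$ so small that $U\le n^{0.01}$.

A *pattern* is a set of switches. The pattern $\pi(X)$ of $X\subseteq V$ consists of the switches that are on in $X$, and the *weight* of $X$ is $w(\pi(X))$. Let
$$\mathrm{fill}(X)=\sum_i\min\{|X\cap V_i|,q_i\}.$$
We call $X$ *plain* if $X\cap G=\emptyset$, and *full* if it is plain and $\mathrm{fill}(X)=q$.

Let $\xi_i$ be the cost of the $(q_i+1)$-th cheapest item of $V_i$. The variables $\xi_1,\dots,\xi_M$ are independent and have the log-concave distribution $\mathrm{Beta}(2L+1,g-2L)$. We fix a comparison tree for this distribution as in Lemma 3. The tree does not depend on the realized costs.

**Legal patterns.** For a node $\tau$, let $E_\tau$ be the block given by its depth and last bit, or the root block if $\tau$ is the root. Let $H_\tau$ be the union of the blocks of $\tau$ and its ancestors. The two *test patterns* of $\tau$ are
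$$\theta_{\tau i}=H_\tau\cup\{p\}\cup A_{\tau i},\qquad i\in\{0,1\}.$$

The *segment* of $\tau$ consists of the patterns on the following three paths. Each step of a path changes one switch, in a fixed order.

1. The *stem* of the root starts with the first $\rho$ switches of its block and adds the others. The stem of any other node $\tau$ starts with $\theta_\tau$ plus the first four switches of $E_\tau$. It adds the fifth, removes all light switches, and then adds the rest of $E_\tau$. Every stem ends in $H_\tau$.
2. *Branch 0* leads from $H_\tau$ to $\theta_{\tau0}$ by adding $p$ and then the switches of $A_{\tau0}$.
3. *Branch 1* leads from $H_\tau$ to $\theta_{\tau1}$ by adding the switches of $A_{\tau1}$ and then $p$. If $\tau$ is a leaf, the last four patterns of this branch are omitted.

A leaf $\tau$ also has a *cube*, which consists of the patterns $\theta_{\tau1}\cup A$ with $A\subseteq[m]$. The *first pattern* of a segment is the start of its stem, and the first pattern of a cube is $\theta_{\tau1}$. A pattern is *legal* if it lies in a segment or a cube. Its heavy switches identify the node to which it belongs.

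Legal patterns have the following property.

**(W)** *Legal patterns of equal weight belong to nodes of equal depth. Two distinct patterns of one node have equal weight only if they are its two test patterns, or cube patterns of equal size.*

Indeed, the light switches have total weight less than $W$. So the weight of a legal pattern determines both its number of heavy switches and its light weight. At depth $d$, the number of heavy switches lies in $(dm,(d+1)m]$. The light weight is odd on branch 0, and even on branch 1 before its last step. Cube patterns with $A\neq\emptyset$ are heavier than both test patterns.

**The objective function.** A full set with a legal pattern is *marked*. The *bonus* $\beta(X)$ is $0$ if $X$ is not marked. If $X$ is marked with a cube pattern $\theta_{\tau1}\cup A$, then $\beta(X)\in[2^m]$ is the position of $A$ in $\prec_\tau$. All other marked sets have bonus $1$. With $\lambda(X)=(3k+1)\,\mathrm{fill}(X)+w(\pi(X))$, define
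$$
f(X)=\begin{cases}
1-4^{-\lambda(X)}\bigl(1-\beta(X)/2^{m+1}\bigr)&\text{if $X$ is plain,}\\[2pt]
1+|X\cap G|&\text{otherwise.}
\end{cases}
$$

Thus $f$ ranks plain sets lexicographically by fill, weight and bonus, and ranks all other sets above them. Since members have distinct values, a population has at most $U$ members apart from marked sets with cube patterns. The exponential rescaling of a monotone order is a known device; compare [5].

**Lemma 4.** *The function $f$ is monotone and submodular, and $f(\emptyset)=0$.*

*Proof.* Clearly $f(\emptyset)=0$. On plain sets, $f$ depends only on the vector $y(X)$ with entries $\min\{|X\cap V_i|,q_i+1\}$. Increasing an entry increases $\lambda$ by at least $1$, and hence at least halves $1-f$. This gives monotonicity.

Let $X\subseteq Y$ and $v\notin Y$. If $v\in G$, its gain is $2-f>1$ at a plain set and $1$ at any other set. So its gain at $X$ is at least its gain at $Y$.

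If $v\notin G$, its gain at $Y$ is zero unless $Y$ is plain and $v$ increases $y(Y)$. In that case $v$ also increases $y(X)$. If $y(X)=y(Y)$, the two gains are equal. Otherwise,
$$f(Y\cup\{v\})-f(Y)\le1-f(Y)\le\tfrac12(1-f(X))\le f(X\cup\{v\})-f(X).\qquad∎$$

**Typical costs.** The *canonical set* $Z(\pi)$ is the cheapest full set with pattern $\pi$. It contains the $q_i+1$ cheapest items of $V_i$ for $i\in\pi$, and the $q_i$ cheapest for $i\notin\pi$. Hence
$$c(Z(\pi))=c(Z(\emptyset))+\xi(\pi),$$
and changing one switch of $\pi$ changes one bit of $Z(\pi)$. Let $G_j$ consist of the $j$ cheapest prize items. An item is *cheap* if it costs at most $n^{-0.9}$.

**Lemma 5.** *W.h.p. the costs satisfy (T1), (T2) and the following conditions.*

* *(C1) Distinct sets have distinct costs. All item costs and their pairwise distances are at least $n^{-3}$.*
* *(C2) Ladder switches have $(1-4\eta)u\le\xi_i\le(1-2\eta)u$. All other switches have $(1-\eta)w_iu\le\xi_i\le(1+\eta)w_iu$.*
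* *(C3) At most $2n^{0.1}$ items are cheap, and no prize item is cheap. Every canonical set costs less than $n^{-0.9}$.*
* *(C4) Uniformly for $s\le j\le K$, we have $c(G_j)=(1\pm o(1))j^2/(2K)$.*

*Proof.* Conditions (T1) and (T2) follow from Lemma 3, and (C1) follows from a union bound.

The variable $\xi_i$ has mean $(q_i+1)/(g+1)$, and its variance is at most its squared mean divided by $q_i+1$. By Chebyshev's inequality, it lies outside $(1\pm\eta)q_i/g$ with probability $O(k^{-2})$. A union bound over at most $3k$ switches gives (C2).

The first two claims of (C3) follow from a Chernoff bound and a union bound. By (C2), a canonical set has at most $U$ items, each of cost at most $2Wu\le2U/n$. This gives the third claim.

By Chernoff bounds, the $i$-th cheapest prize item costs $(1\pm o(1))i/K$ simultaneously for all $i\ge\sqrt s$. The cheaper prize items cost $O(s/K)$ in total. Summing gives (C4). ∎

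We assume these conditions from now on, except in one symmetry argument in the proof of Theorem 8. Let $\Lambda_j$ consist of the $j$ ladder switches with the smallest $\xi_i$.

**Lemma 6.** *For $0\le j\le2k$, the set $Z(\Lambda_j)$ is the cheapest full set of weight at least $j$. Every legal pattern $\pi$ of weight $j$ satisfies $c(Z(\pi))<c(Z(\Lambda_{j+1}))$.*

*Proof.* Consider a pattern of weight at least $j$ with $a$ ladder switches. If $a\ge j$, its $\xi$-sum is at least $\xi(\Lambda_j)$. If $a<j$, replacing its other switches by $j-a$ unused ladder switches lowers the sum, by (C2). This proves the first claim. A legal pattern has weight $j\le k$, so
$$\xi(\pi)\le(1+\eta)ju<(1-4\eta)(j+1)u\le\xi(\Lambda_{j+1}).\qquad∎$$

Let $\tau_0,\dots,\tau_\ell$ be the path that $\xi$ takes in the tree. Write $S_d$ for the segment of $\tau_d$, and $S_{\ell+1}$ for the cube of $\tau_\ell$. Let $S_{\le d}=S_0\cup\dots\cup S_d$.

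For $d<\ell$, the test pattern $\theta_{\tau_{d+1}}$ is the *winner* of $S_d$, and the other test pattern is its *loser*. The canonical set of the winner strictly dominates every marked set with the loser's pattern. At the leaf, we call $\theta_{\tau_\ell0}$ the *guard*. By (T2), its canonical set costs more than that of the first cube pattern, but by less than $n^{-3}$. These two sets have equal value.

**Lemma 7.** *Let $0\le d\le\ell+1$ and $\pi\in S_{\le d}$, and let $\pi'\notin S_{\le d}$ be legal. Then $|\pi\triangle\pi'|\ge4$. If equality holds, then $\pi$ is a loser, or $d\le\ell$ and $\pi'$ is the first pattern of $S_{d+1}$. If $\pi\in S_{\ell+1}$, then $|\pi\triangle\pi'|\ge m$.*

*Proof.* First suppose that the node of $\pi'$ is not among $\tau_0,\dots,\tau_{\min\{d,\ell\}}$. Let $\nu$ be the first node outside this list on the path from the root to the node of $\pi'$.

The block $E_\nu$ is disjoint from $\pi$. The pattern $\pi'$ contains at least four of its switches, and exactly four only if $\pi'$ is the first pattern of the segment of $\nu$. Equality therefore forces $\pi=\theta_\nu$, which is a loser unless $\nu=\tau_{d+1}$. If $\pi\in S_{\ell+1}$, then $\pi\setminus\pi'$ contains the whole block of the sibling of $\nu$.

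In the remaining case, $d=\ell$ and $\pi'=\theta_{\tau_\ell1}\cup A$ with $A\subseteq[m]$. If $\pi$ has at most five switches of $E_{\tau_\ell}$, the distance is at least $m-5$. Otherwise $\pi$ is disjoint from $[m]$ and misses at least four switches of $\{p\}\cup A_{\tau_\ell1}$. The distance is then at least $4+|A|$. ∎

### 3.4 Pareto Optimization with a Static Budget

We first show that the instance is easy when POMC starts with the final budget.

**Theorem 8.** *Run POMC on $f$ with a fixed budget $b\ge1$. W.h.p. it creates no marked set in the first $n^2$ iterations, and $P_{n^2}$ contains the following Pareto optimal sets:*

* *all $G_j$ with $c(G_j)\le b+1$;*
* *all $Z(\Lambda_j)$ with $0\le j\le2k$;*
* *the singleton formed by the cheapest item in the groups.*

*In particular, $P_{n^2}$ contains an optimal solution for $b$.*

*Proof.* Let $f^0$ be $f$ with all bonuses set to zero. With the same costs and random choices, the runs on $f$ and $f^0$ agree up to the creation of the first marked set.

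Without conditioning on the costs, the distribution of the run on $f^0$ is invariant under permutations of the heavy groups. Given that an offspring has $j$ heavy switches on, they therefore form a uniformly random $j$-subset. A marked set needs $j\ge\rho$, and all $j$ switches must lie in blocks. This has probability at most $m^{-\rho}\le n^{-6}$. So w.h.p. no marked set is created within $n^2$ iterations.

List the items of $Z(\emptyset)$ by increasing cost, followed by those of $Z(\Lambda_{2k})\setminus Z(\emptyset)$ by increasing cost. A prefix of length $j\le q$ is the cheapest set with fill at least $j$. The longer prefixes are the sets $Z(\Lambda_j)$. By Lemma 6 and (C3), every prefix is Pareto optimal for both $f$ and $f^0$. The sets $G_j$ are also Pareto optimal for both functions.

The prefixes and the sets $G_j$ form two chains that start at $\emptyset$ and have at most $U$ one-bit steps in total. On $f^0$ the population has size at most $U$. So all sets in these chains of cost at most $b+1$ are found in expected time at most $enU^2=o(n^2)$, and Markov's inequality gives the claim. The largest $G_j$ of cost at most $b$ is optimal for $b$. ∎

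### 3.5 The Warm-up Phase

We now keep the budget at $1$ and show that POMC follows the comparison tree. Let $J$ be the largest index with $c(G_J)\le2$. By (C4), $J=(2\pm o(1))s$.

For $-1\le d\le\ell+1$, a population is *$d$-clean* if:

* it contains $Z(\Lambda_0),\dots,Z(\Lambda_{2k})$;
* its members that are not plain are exactly $G_1,\dots,G_J$;
* all its marked members have patterns in $S_{\le d}$, where $S_{\le-1}=\emptyset$.

A marked set of weight $j$ is *competitive* if it costs less than $Z(\Lambda_{j+1})$. By Lemma 6, the canonical sets of all legal patterns are competitive.

A mutation is *large* if it flips at least $s$ bits. The probability of a large mutation within the first $T=2^s$ iterations is at most $2^s/s!=o(1)$.

**Lemma 9.** *Let $P$ be $d$-clean.*

1. *Every marked set that belongs to $P$ or is accepted into $P$ is competitive. A competitive set contains only cheap items, and every set that dominates it is marked and has the same weight.*
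2. *Let $\pi\in S_{\le\ell+1}$ not be a loser. If a member of $P$ strictly dominates $Z(\pi)$, then $\pi$ is the guard and that member has the first cube pattern.*
3. *Only a large mutation can turn an unmarked member of $P$ into a marked set with at least $m$ heavy switches on.*

*Proof.* (1) A marked set of weight $j$ that is not competitive is strictly dominated by $Z(\Lambda_{j+1})$. A competitive set costs less than $n^{-0.9}$, so its items are cheap and every set that dominates it is plain. By value, such a set is full and has weight at least $j$. By Lemma 6, its weight is exactly $j$. Its bonus must then be positive.

(2) By (1), the dominating member is marked and has the weight of $\pi$. Its pattern is not $\pi$, because $Z(\pi)$ is the cheapest full set with that pattern. By (W), the two patterns are the test patterns of one node, or cube patterns of equal size. In the first case $\pi$ is the more expensive test pattern, so it is the guard. In the second case, (T1) shows that the larger bonus belongs to the pattern with the larger canonical cost. This rules out dominance.

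(3) Let $X'$ be a marked set with at least $m$ heavy switches on. The sets $G_j$ and $Z(\Lambda_j)$ have no heavy switch on, so they are at distance at least $m$ from $X'$. Every other full unmarked member has weight above $2k$, since members have distinct values. It then has more than $k$ ladder switches on, while $X'$ has none.

Every remaining unmarked member $X$ is plain and not full. It costs less than $Z(\emptyset)$, which would otherwise dominate it. Suppose that $X$ and $X'$ differ in fewer than $s$ bits. Then the numbers of items of $X$ in the groups fall short of those of $Z(\pi(X'))$ by less than $s$ in total. Each item of a canonical set costs at most $(1+\eta)Wu$. Hence
$$c(X)\ge c(Z(\emptyset))+m(1-\eta)Wu-s(1+\eta)Wu>c(Z(\emptyset)),$$
a contradiction. ∎

An *exit* from a $d$-clean population is an accepted marked offspring whose pattern is not in $S_{\le d}$. While the budget is $1$, a population stays $d$-clean until an exit occurs.

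For $d\ge0$, an exit has at least $m$ heavy switches on. Unless the mutation is large, Lemma 9 shows that its parent is marked and that both sets contain only cheap items. The mutation then flips at least one cheap item for each switch in which the two patterns differ. By (C3),
$$\Pr[\text{a mutation flips at least $j$ cheap items}]\le(2n^{-0.9})^j.\tag{1}$$

**Lemma 10.** *Let $C=\rho+5$, and let $B_t=1$ for $t<n^C$. W.h.p. there is a time $t_1\le n^C$ at which the population is $(\ell+1)$-clean and contains the canonical sets of all winners and of the first cube pattern.*

*Proof.* We stop the analysis at the first large mutation, which adds $o(1)$ to the failure probability.

*Entering the tree.* By Theorem 8, $P_{n^2}$ is $(-1)$-clean w.h.p. From $Z(\emptyset)$, a mutation of $\rho$ bits creates the canonical set of the first pattern of $S_0$, and this set is accepted. So an exit occurs within $n^{\rho+1}$ iterations, except with probability $e^{-n/(eU)}$. By Lemma 9(3), the first exit has fewer than $m$ heavy switches on. Its pattern therefore lies on the stem of the root.

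We now consider rounds $d=0,\dots,\ell$. Round $d$ starts with a $d$-clean population that contains the canonical sets of all winners in $S_{\le d-1}$, and a marked set with some pattern $\pi$ on the stem of $S_d$. It ends with the next exit. During the round, the population has size at most $U$. By Lemma 7 and (1), the probability of an exit in the first $n^3$ iterations of the round is $O(n^{-0.6})$.

*Reaching a canonical set.* By Lemma 9(1) and (W), until the exit the marked member $X$ with pattern $\pi$ can be replaced only by a set with the same pattern and no greater cost. Let $x=c(X)-c(Z(\pi))\le1$.

In every group, $X$ has at least as many items as $Z(\pi)$. Match each item of $Z(\pi)\setminus X$ to a distinct item of $X\setminus Z(\pi)$ in the same group. Consider the moves that swap one matched pair or delete one unmatched item of $X\setminus Z(\pi)$. Each move preserves the value, is accepted, and saves at least $n^{-3}$. The savings of all these moves sum to $x$. In particular,
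$$X\ne Z(\pi)\quad\Longrightarrow\quad c(X)\ge c(Z(\pi))+n^{-3},\tag{2}$$
and the same argument proves (2) for every full set $X$ with any pattern $\pi$.

Set $x=0$ after an exit. In each iteration, the expectation of $x$ shrinks by a factor of at most $1-1/(en^2U)$, as in multiplicative drift analysis [8]. By (2) and Markov's inequality, $x=0$ after $n^{2.5}$ iterations, except with probability at most $n^3e^{-\sqrt n/(eU)}$.

*Filling the segment.* The patterns of $S_d$ other than a loser number at most $U$ and are connected by single switch changes. By Lemma 9(2), their canonical sets are accepted when created, and they stay until the exit. Starting from $Z(\pi)$, the expected time until all are found or an exit occurs is at most $enU^2$.

So with probability $1-O(n^{-0.6})$, after $n^3$ iterations of the round no exit has occurred and all these sets are present. No marked member then has the pattern of a loser. If $d=\ell$, the canonical set of the guard is present.

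*Leaving the segment.* A mutation of four bits creates the canonical set of the first pattern of $S_{d+1}$. Its parent is the canonical set of the winner if $d<\ell$, and that of the end of branch 1 if $d=\ell$. The offspring is accepted by Lemma 9(2).

So an exit occurs within $n^{4.1}$ further iterations, except with probability $e^{-n^{0.1}/(eU)}$. By (1), with probability $1-O(n^{-0.4})$ none of these iterations flips five or more cheap items. Lemma 7 then shows that the exit has the first pattern of $S_{d+1}$. The canonical sets of the winners remain, by Lemma 9(2).

If $d<\ell$, round $d+1$ can now start. If $d=\ell$, the exit has the same value as the canonical set of the guard, so it must be cheaper than that set. Its cost therefore exceeds that of its own canonical set by less than $n^{-3}$. By (2), the exit is canonical.

The rounds fail with total probability $O(\ell n^{-0.4})=o(1)$. The total time is at most
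$$n^2+n^{\rho+1}+(\ell+1)(n^3+n^{4.1})\le n^C.\qquad∎$$

### 3.6 Pareto Optimization with a Dynamic Budget

We can now prove the main result. Recall that $T=2^s\ge2^{n^\varepsilon}$.

**Theorem 11.** *Run POMC on $f$ with independent uniform costs from $(0,1]$. Let $B_t=1$ for $t<n^C$, and let the later budgets be arbitrary. W.h.p. the following hold.*

1. *The population $P_{n^C}$ contains a $(1-o(1))$-approximation for every budget in $[0,2]$.*
2. *The population reaches size at least $T/(2n)$ within $T$ iterations.*
3. *For all $t\le T$, all $X\in P_t$ and all $b\in[2,n^\varepsilon]$,*
$$f(X)\le\mathrm{OPT}(2)\le(1+o(1))\sqrt{2/b}\cdot\mathrm{OPT}(b).$$

*Proof.* The Pareto optimal sets of Theorem 8 stay in the population. If $c(G_1)\le b\le2$, some $G_j$ is optimal for $b$. For smaller $b$ we have $\mathrm{OPT}(b)<1$. Then either $\mathrm{OPT}(b)=0$, or the cheapest item in the groups is feasible and has value $1-o(1)$. This proves the first claim.

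Let $t_1$ be the first time with the properties in Lemma 10. We condition on the costs and on a history with $t_1\le n^C$. An iteration $t\ge t_1$ is *bad* if one of the following happens:

* (a) the mutation is large;
* (b) the parent is marked with a pattern outside the cube, and at least five cheap items are flipped;
* (c) the parent is one of $G_1,\dots,G_J$, and a prize item is flipped.

Until the first bad iteration, the population stays $(\ell+1)$-clean. To see this, note that the canonical sets of the winners remain, so no marked member has the pattern of a loser. By Lemmas 7 and 9, an exit then requires (a) or (b). An accepted offspring that is neither plain nor one of $G_1,\dots,G_J$ has more than $J>s$ prize items, which requires (a) or (c).

Let $t_2$ be the first bad iteration, or $T-1$ if there is none before $T$. Define
$$\Theta=\sum_{t=t_1}^{t_2}\frac1{|P_t|}.$$
This is the total selection probability given to any member that is present throughout. We show that it is small.

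The sets $Z(\pi)$ with $\pi\in S_{\ell+1}$ form an $m$-dimensional subcube $\mathcal Q$ of $\{0,1\}^n$. They cost less than $1$, so no budget excludes them. By Lemma 9(2), they are accepted when created and are not removed before iteration $t_2$.

Let $x_t=|P_t\cap\mathcal Q|$. For $t_1\le t\le t_2$ we have $1\le x_t\le T\le2^{m/2}$. The edge-isoperimetric inequality [11] states that at least $x(m-\log_2x)$ edges leave any set of $x$ vertices of the $m$-cube. Let $I_t$ indicate that the offspring of iteration $t$ lies in $\mathcal Q\setminus P_t$. Then, for $t_1\le t\le t_2$,
$$\Pr[I_t=1\mid\text{history}]\ge\frac{x_tm}{2en|P_t|}.$$

The iterations $t\le t_2$ with $I_t=1$ have distinct values of $x_t$. So $\sum_{t=t_1}^{t_2}I_t/x_t\le1+\ln T$. The event $t\le t_2$ is determined before iteration $t$, and taking expectations gives
$$\mathbb E[\Theta]\le\frac{2en}{m}(1+\ln T)=O(ns/m).\tag{3}$$

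In an iteration $t\le t_2$, the probability of (b) or (c) is at most
$$\frac{U(2n^{-0.9})^5+K\cdot K/n}{|P_t|}\le\frac{2K^2}{n|P_t|}.$$
By (3), the probability of a bad iteration before $T$ is therefore at most
$$\frac{2^s}{s!}+\frac{2K^2}{n}\,\mathbb E[\Theta]=o(1)+O(s^5/m)=o(1).$$

So w.h.p. there is no bad iteration before $T$. By (3) and Markov's inequality, w.h.p. also $\Theta\le n$. Then $\max_{t<T}|P_t|\ge(T-t_1)/n\ge T/(2n)$, which is the second claim.

Up to time $t_1$, every member costs at most $2$. From $t_1$ to $T$ the population is $(\ell+1)$-clean, so every member has value at most $1+J=\mathrm{OPT}(2)$. By (C4), $\mathrm{OPT}(b)=(1\pm o(1))\sqrt{2b}\,s$ uniformly for $2\le b\le s$. This gives the third claim. ∎

Note that the later budgets may all equal $1$, so the bound on the population size also holds for the static problem.

By [1] and Markov's inequality, the instance has at most $n^3$ Pareto optimal solutions w.h.p. Since $\sqrt{2/21}<\phi$, Theorems 8 and 11 give the following separation.

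**Corollary 12.** *Run POMC on $f$ with random costs, and raise the budget from $1$ to $21$ after $n^C$ iterations. W.h.p. the instance has at most $n^3$ Pareto optimal solutions and $\delta\ge n^{-3}$, but POMC needs at least $2^{n^\varepsilon}/2$ further iterations to find a $\phi$-approximation. Restarted with budget $21$, it finds an optimal solution within $n^2$ iterations w.h.p.*

Spreading the increase over many small and widely spaced changes does not help.

**Corollary 13.** *After the same warm-up, raise the budget by $1$ every $\kappa$ iterations until it reaches $\lfloor n^\varepsilon\rfloor$, where $1\le\kappa\le2^{n^\varepsilon}/n$. W.h.p. the approximation ratio of POMC is still $O(n^{-\varepsilon/2})$ when $\kappa$ iterations have passed since the last change.*

## 4 Conclusions

Random costs make the Pareto front small, but they do not bound the population of POMC. On our instance, selection extracts enough information about the costs to lead the algorithm to exponentially many mutually non-dominated solutions. Adapting to a larger budget is then exponentially slower than restarting. The dependence on $P_{\max}$ in the dynamic guarantee of [19] therefore cannot be replaced by a polynomial, even for independent uniform costs. This supports the explicit population control used in [3, 4].

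Two questions remain open. The first is whether POMC, started from the empty set with a fixed budget and random costs, finds a $\phi$-approximation in polynomial time for every monotone submodular function. The second is whether its population stays polynomial under random costs for explicitly given objectives such as maximum coverage.
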